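\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\urd}{\mathrm{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}

\title{Quantile-Sharp Probabilistic Rounding Error Analysis\\ for Biased and Dependent Rounding Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
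The variance-informed analysis of Bhola and Duraisamy bounds a product of $n$ factors $(1+\delta_i)^{\pm1}$ by applying Bernstein's inequality to independent, identically distributed rounding errors. We remove both assumptions and replace Bernstein's coefficient by the best possible one. We require only deterministic bounds on the conditional means and conditional variances of $\log(1+\delta_i)$. If these variances sum to at most $v$ and the centered terms are bounded in absolute value by $c$, then for every $n$ and $z\ge0$ the centered logarithm of the product exceeds
$z\sqrt v+c\,(z^2/6+z+\log(1+z))$
with probability at most twice the standard normal tail at $z$. The proof rests on a new Gaussian-tail form of Freedman's inequality. For a constant conditional mean, under a mild range condition, this threshold is optimal up to a multiple of the unit roundoff $\urd$ that does not depend on $n$. In the same setting, the resulting two-sided constant at confidence $\zeta\ge1/2$, when it is below one, is optimal up to $\mathcal O(\urd)$ and a change of $(1-\zeta)^3/4$ in the confidence. The same threshold controls the backward error of recursively evaluated dot products, and in that case its one-sided form is attained asymptotically by actual stochastic rounding.
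\end{abstract}

\noindent\textbf{Key words.} floating-point arithmetic, probabilistic rounding error analysis, martingale inequalities, stochastic rounding

\smallskip
\noindent\textbf{MSC codes.} 65G50, 65F99, 60E15, 60G42

\section{Introduction}\label{sec:intro}
Low-precision formats are now routine in machine learning and in simulation, where they save time, storage, and energy. They also leave little room between the unit roundoff $\urd$ and the accuracy that an application requires. Whether a format can be certified for a computation therefore depends on the constants in the error bound as well as on its order of growth.

Worst-case analysis bounds the effect of $n$ roundings by $\gamma_n=n\urd/(1-n\urd)$~\cite{higham2002}. This constant allows no cancellation between errors, and it is unavailable once $n\urd\ge1$.

Probabilistic analysis recovers the cancellation. Higham and Mary~\cite{higham2019} obtained a constant of order $\sqrt n\,\urd$ for independent, zero-mean errors. Ipsen and Zhou~\cite{ipsen2020} and Connolly et al.~\cite{connolly2021} weakened independence to mean independence, which stochastic rounding satisfies, and Hallman and Ipsen~\cite{hallman2023} treated general summation trees. El Arar et al.~\cite{elarar2023} combined variance bounds with Chebyshev's inequality, and Sao et al.~\cite{sao2026} developed a second-moment theory for reduction trees. The bias caused by a limited number of random bits is analyzed in~\cite{elarar2025}. The starting point of this paper is the theorem of Bhola and Duraisamy~\cite[Theorem 3.3]{bhola}, which accounts for both bias and variance when the errors are independent and identically distributed (i.i.d.). At confidence $\zeta$, it multiplies the standard deviation of the accumulated error by $\sqrt{2\log(2/(1-\zeta))}$, which is $3.26$ at $\zeta=0.99$.

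The probability literature offers several ways to go further. Freedman's inequality~\cite{freedman1975} extends Bernstein's bound to martingales, with the same coefficient. Bentkus~\cite{bentkus2004} bounded martingale tails by $e^2/2\approx3.69$ times an interpolated binomial tail, which lowers the coefficient to $3.00$ for large $n$. He also observed that the factor cannot be less than $2$. Pinelis~\cite{pinelis2006} obtained a normal tail with the factor $5.70$ from the ranges of the increments alone. The factor $2$ appears in limit theorems with uncertain variance~\cite{peng2020}. Cram\'er-type expansions for martingales~\cite{fan2013} require a nearly deterministic total variance and contain unspecified constants. For independent summands, Austern and Mackey~\cite{austern} gave computable bounds with the exact Gaussian leading term; see also~\cite{ramdas2026} for Gaussian-efficient confidence sets. We know of no earlier explicit bound, valid for every $n$, that has the exact leading term when only upper bounds on the conditional variances are available. This is the situation in rounding error analysis, since each error depends on the operands produced by earlier roundings.

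In this work, we prove such a bound and show that it leaves only a bounded number of unit roundoffs to be gained. The main contributions are as follows.
\begin{enumerate}
\item \textbf{A Gaussian-tail maximal inequality.} For martingales with increments bounded in absolute value, we prove an analogue of Freedman's inequality whose right-hand side is exactly the crossing probability of Brownian motion (Theorem~\ref{thm:max}). The threshold is shifted by an explicit amount that stays bounded as the variance grows.

\item \textbf{Quantile-informed probabilistic rounding error analysis.} We derive a constant $\bar\gamma_n$ for errors that may be dependent, biased, and differently distributed, given bounds on their conditional means and variances (Theorem~\ref{thm:main}). At $\zeta=0.99$ the coefficient of the standard deviation is at most $2.81$, and it is $2.58$ under independence (Corollary~\ref{cor:indep}).

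\item \textbf{Matching lower bounds.} For a constant conditional mean and under the range condition~\eqref{eq:range}, each one-sided threshold is optimal up to $\mathcal O(\urd)$, uniformly in $n$. If $\zeta\ge1/2$ and $\bar\gamma_n<1$, the same holds for $\bar\gamma_n$, up to a change of $(1-\zeta)^3/4$ in the confidence (Theorem~\ref{thm:lower}).

\item \textbf{Kernels with the same threshold.} For recursively evaluated dot products, the coefficient $\sqrt{2\log(2n/(1-\zeta))}$ that results from~\cite[Theorem 4.1]{bhola} is replaced by the same $n$-independent quantile (Theorem~\ref{thm:dot}). The one-sided bound is attained by stochastic rounding as $n\to\infty$ with $n\urd\to0$ (Proposition~\ref{prop:attained}).
\end{enumerate}

Section~\ref{sec:background} collects the earlier results that we use. Section~\ref{sec:method} contains the maximal inequality, the main theorem, and the lower bounds. Section~\ref{sec:kernels} treats dot products and matrix-vector products, \S\ref{sec:numerics} compares the thresholds numerically, and \S\ref{sec:conclusion} concludes.

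\smallskip
\noindent\emph{Notation:} Vectors and matrices are set in bold, and their absolute values and inequalities are taken entrywise. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\tail=1-\Phi$. For $\zeta\in(0,1)$, the number $z_\zeta>0$ is defined by $4\tail(z_\zeta)=1-\zeta$. The simple symmetric random walk started at $0$ is denoted by $(W_k)$.

\section{Background}\label{sec:background}
We assume throughout that neither overflow nor underflow occurs. A floating-point operation then satisfies
\[
\operatorname{fl}(x\;op\;y)=(x\;op\;y)(1+\delta),\qquad |\delta|\le\urd<1 .
\]
Backward error analysis reduces to bounding the quantity $\theta_n$ defined by
\begin{equation}\label{eq:theta}
\prod_{i=1}^n(1+\delta_i)^{\rho_i}=1+\theta_n ,
\end{equation}
where the signs $\rho_i=\pm1$ are fixed by the algorithm. The deterministic bound is $|\theta_n|\le\gamma_n$ for $n\urd<1$~\cite[Lemma 3.1]{higham2002}.

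\subsection{Probabilistic Models and Classical Inequalities}
Put $Y_i=\log(1+\delta_i)$. Suppose that the $Y_i$ are i.i.d.\ with mean $\hat\mu$ and variance $\hat\sigma^2$, and that $|Y_i|\le c$. The variance-informed bound of~\cite[Theorem 3.3]{bhola}, in the form derived in its proof, states that with probability at least $\zeta$,
\begin{equation}\label{eq:vprea}
|\theta_n|\le\hat\gamma_n=e^{t_B+n|\hat\mu|}-1,\qquad
t_B=\frac{cL}{3}+\sqrt{\frac{c^2L^2}{9}+2Ln\hat\sigma^2},\qquad L=\log\frac{2}{1-\zeta}.
\end{equation}
Besides the reflection principle and the maximal inequality for nonnegative supermartingales, we use the following known results.

\begin{lemma}[Hoeffding and Bernstein bounds~\cite{blm2013}]\label{lem:mgf}
Let $\E X=0$. If $X$ lies in an interval of length $\ell$, then $\log\E e^{\lambda X}\le\lambda^2\ell^2/8$ for all real $\lambda$. If $|X|\le1$ and $\E X^2=\sigma^2$, then
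\[
\log\E e^{\lambda X}\le\frac{\sigma^2\lambda^2}{2(1-\lambda/3)},\qquad 0\le\lambda<3 .
\]
\end{lemma}

\begin{lemma}[Berry--Esseen inequality~\cite{shevtsova2010}]\label{lem:be}
Let $S$ be a sum of independent, zero-mean random variables bounded in absolute value by $c$, with $\Var S=s^2>0$. Then $|\Prob(S>x)-\tail(x/s)|\le0.56\,c/s$ for all $x$.
\end{lemma}

\begin{lemma}[Tusn\'ady's inequality~\cite{bretagnolle1989,carter2004}]\label{lem:tusnady}
The variable $W_n$ can be realized as a nondecreasing function of a standard normal variable $Z$ in such a way that $|W_n-\sqrt n\,Z|\le2+Z^2/4$. Consequently, $\Prob(W_n\ge z\sqrt n-z^2/4-2)\ge\tail(z)$ for all $z$.
\end{lemma}

\section{Methodology}\label{sec:method}
We first prove a maximal inequality for martingales. We then use it to obtain the main result, \emph{Quantile-informed Probabilistic Rounding Error Analysis} (QPREA), and prove the lower bounds. For $c>0$, $v\ge0$, and $z\ge0$, the threshold that replaces $t_B$ is
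\begin{equation}\label{eq:t}
t(z)=z\sqrt{v+c^2+\frac{c^2}{2}\log\Big(1+\frac{v}{c^2}\Big)}+c\Big(\frac{z^2}{6}+\log(1+z)\Big).
\end{equation}
Since $\frac12\log(1+x)\le\sqrt x$ for $x\ge0$, we have
\begin{equation}\label{eq:tsimple}
t(z)\le z\sqrt v+c\Big(\frac{z^2}{6}+z+\log(1+z)\Big)\le z\sqrt v+c\Big(\frac{z^2}{6}+2z\Big).
\end{equation}

\subsection{A Gaussian-tail Maximal Inequality}
A Brownian motion with variance $s^2$ left to spend crosses a barrier at distance $sw$ with probability $2\tail(w)$. We deform this function until it yields a supermartingale for all increments bounded by one. Proving a tail bound by backward induction on such a function is a standard method; see the discussion in~\cite{bentkus2004}. The new ingredients are the deformation and the majorant in Lemma~\ref{lem:majorant}.

For $s\ge1$, let
\[
Q_s(w)=sw+\frac{w^2}{6}+\log(1+w),\qquad w\ge0 .
\]
This is an increasing bijection of $[0,\infty)$. Define $h_s:\mathbb R\to(0,1]$ by
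\[
h_s(Q_s(w))=2\tail(w)\quad(w\ge0),\qquad h_s(x)=1\quad(x\le0).
\]
The function $h_s$ is Lipschitz and nonincreasing. Let $p_s=-h_s'$, which is positive for $x>0$ and zero for $x<0$. At a point $x=Q_s(w)$ with $w>0$, put $\kappa=-(\log p_s)'(x)$ and
\[
\eta=\frac1{1+w},\quad r=s+\frac w3,\quad m=r+\eta,\quad \lambda=\frac wr,\quad
N=2\eta-\eta^2+2\eta^3,\quad \Lambda=\frac{s+N}{m^3}.
\]
For fixed $s$, we regard these as functions of $w$, or equivalently of $x$. Note that $m=Q_s'(w)$, that $\lambda\in(0,3)$ increases with $w$, and that
\begin{equation}\label{eq:ident}
w\eta=1-\eta,\qquad s=r\Big(1-\frac\lambda3\Big),\qquad \frac{\lambda}{1-\lambda/3}=\frac ws .
\end{equation}

\begin{lemma}[Decay rate]\label{lem:rate}
For $s\ge1$ and $w>0$,
\begin{enumerate}
\item[(i)] $d\kappa/dx\le\Lambda$;
\item[(ii)] $\Lambda$ is nonincreasing in $w$;
\item[(iii)] $3(\lambda-\kappa)\ge(1+\lambda/2)\Lambda>0$.
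\end{enumerate}
\end{lemma}

\begin{proof}
Primes denote derivatives in $w$, so that $\eta'=-\eta^2$, $m'=\frac13-\eta^2$, and $m''=2\eta^3$.

(i) Since $dx/dw=m$, we have $p_s(x)=2\varphi(w)/m$. Hence
\[
\kappa=\frac wm+\frac{m'}{m^2},\qquad
\frac{d\kappa}{dx}=\frac{m-wm'+m''}{m^3}-\frac{2(m')^2}{m^4}.
\]
By~\eqref{eq:ident}, $m-wm'+m''=s+\eta+w\eta^2+2\eta^3=s+N$, which proves (i).

(ii) Let $N_\eta=2-2\eta+6\eta^2>0$ be the derivative of $N$ in $\eta$. Then
\[
m^4\Lambda'=-\eta^2N_\eta\,m+(3\eta^2-1)(s+N).
\]
This is negative if $3\eta^2\le1$. If $3\eta^2>1$, we use $3\eta^2-1\le2\eta^2$, $m\ge s+\eta$, and $s\ge1$ to obtain
\[
m^4\Lambda'\le-\eta^2\big[N_\eta(s+\eta)-2(s+N)\big]
=-2\eta^3\big[s(3\eta-1)+\eta^2-1\big]\le-2\eta^3\big[3\eta+\eta^2-2\big].
\]
The last bracket exceeds $\sqrt3+\frac13-2>0$.

(iii) Let $P=2-3\eta+3\eta^2=\frac54+3(\eta-\frac12)^2$. Using $m=r+\eta$, we find
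\[
m^2(\lambda-\kappa)=\frac{wm\eta}{r}-\frac13+\eta^2=w\eta+\lambda\eta^2-\frac13+\eta^2=\frac{P+3\lambda\eta^2}{3}.
\]
It therefore suffices to show that
\[
F:=(P+3\lambda\eta^2)(r+\eta)-\Big(1+\frac\lambda2\Big)(s+N)\ge0 .
\]
By~\eqref{eq:ident}, $3\lambda\eta^2r=3w\eta^2=2-P$ and $(1+\lambda/2)s=r+r\lambda(1-\lambda)/6$. Also, $P\eta-N=\eta^3-2\eta^2$. Substituting these three identities gives
\[
F=(P-1)(r-1)+(1-2\eta^2+\eta^3)+\lambda\Big(2\eta^3+\frac{\eta^2}{2}-\eta\Big)-\frac{r\lambda(1-\lambda)}{6}.
\]
Because $r\ge1$,
\[
1-2\eta^2+\eta^3=1-\eta+\eta(1-\eta)^2\ge w\eta\ge\lambda\eta .
\]
Together with $P-1\ge\frac14$ and $\lambda(1-\lambda)\le\frac14$, this yields
\[
F\ge\frac{r-1}{4}+2\lambda\eta^3-\frac{r\lambda(1-\lambda)}{6}
\ge\frac{5(r-1)}{24}+2\lambda\eta^3-\frac{\lambda(1-\lambda)}{6}.
\]
If $w\le1$, then $2\lambda\eta^3\ge\lambda/4\ge\lambda(1-\lambda)/6$. If $w\ge1$, then $r-1\ge\frac13$, so $5(r-1)/24\ge\frac5{72}>\frac1{24}\ge\lambda(1-\lambda)/6$. In both cases $F\ge0$.
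\end{proof}

The next lemma shows that, on the range that one step can reach, $h_s$ lies below a tangent exponential.

\begin{lemma}[Exponential majorant]\label{lem:majorant}
Let $s\ge1$, $w>0$, $x=Q_s(w)$, and $\lambda=w/(s+w/3)$. Then
\[
h_s(x-y)\le h_s(x)+p_s(x)\,\frac{e^{\lambda y}-1}{\lambda}\qquad\text{for all } y\ge-1-\frac\lambda2 .
\]
\end{lemma}

\begin{proof}
Let $\kappa$ and $\Lambda$ denote the values at $x$.

Suppose first that $y\ge0$. By Lemma~\ref{lem:rate}(iii) and the monotonicity of $w\mapsto w/(s+w/3)$, we have $-(\log p_s)'\le\lambda$ on $(0,x]$. Hence $p_s(x-\xi)\le p_s(x)e^{\lambda\xi}$ for $0\le\xi<x$. The same inequality holds for $\xi>x$, where its left side vanishes. Integration over $\xi\in[0,y]$ proves the claim.

Now let $y=-\ell$ with $0\le\ell\le1+\lambda/2$. By parts (i) and (ii) of Lemma~\ref{lem:rate}, $-(\log p_s)'(x+\xi)\le\kappa+\Lambda\xi$ for $\xi\ge0$. With $J(\xi)=(\lambda-\kappa)\xi-\Lambda\xi^2/2$, it follows that
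\[
p_s(x+\xi)\ge p_s(x)e^{-\lambda\xi}e^{J(\xi)}\ge p_s(x)e^{-\lambda\xi}\big(1+J(\xi)\big).
\]
On $(0,\infty)$ the function $J$ changes sign once, from positive to negative, at $\xi_0=2(\lambda-\kappa)/\Lambda$. Thus $(e^{-\lambda\xi}-e^{-\lambda\xi_0})J(\xi)\ge0$, and part (iii) gives
\[
\int_0^\ell e^{-\lambda\xi}J(\xi)\,d\xi\ge e^{-\lambda\xi_0}\int_0^\ell J(\xi)\,d\xi
=e^{-\lambda\xi_0}\,\frac{\ell^2}{6}\big(3(\lambda-\kappa)-\Lambda\ell\big)\ge0 .
\]
Therefore $h_s(x)-h_s(x+\ell)=\int_0^\ell p_s(x+\xi)\,d\xi\ge p_s(x)(1-e^{-\lambda\ell})/\lambda$, as required.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
Let $\E X=0$, $|X|\le1$, and $\E X^2=\sigma^2$. If $s\ge1$ and $\tilde s\ge s+\sigma^2/(2s)$, then $\E\,h_s(d-X)\le h_{\tilde s}(d)$ for every real $d$.
\end{lemma}

\begin{proof}
The claim is trivial for $d\le0$. Otherwise write $d=Q_{\tilde s}(w)$ with $w>0$, and put $x=Q_s(w)$, so that $h_{\tilde s}(d)=h_s(x)$. Let $\lambda=w/(s+w/3)$ and
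\[
\Delta=\min\Big\{\frac\lambda2,\ \frac{\sigma^2w}{2s}\Big\}.
\]
The two bounds of Lemma~\ref{lem:mgf} and the last identity in~\eqref{eq:ident} give $\log\E e^{\lambda X}\le\lambda\Delta$. Moreover, $d-x=(\tilde s-s)w\ge\Delta$ and $X-\Delta\ge-1-\lambda/2$. The monotonicity of $h_s$ and Lemma~\ref{lem:majorant} now yield
\[
\E\,h_s(d-X)\le\E\,h_s\big(x-(X-\Delta)\big)\le h_s(x)+p_s(x)\,\frac{\E e^{\lambda(X-\Delta)}-1}{\lambda}\le h_s(x).\qedhere
\]
\end{proof}

\begin{theorem}[Gaussian-tail maximal inequality]\label{thm:max}
Let $X_1,\dots,X_n$ be martingale differences for a filtration $(\F_k)_{k=0}^n$, with $|X_i|\le c$. Put $M_k=\sum_{i\le k}X_i$ and $V_k=\sum_{i\le k}\E[X_i^2\mid\F_{i-1}]$. Then, for all $v\ge0$ and $z\ge0$,
\[
\Prob\big(M_k\ge t(z)\text{ and }V_k\le v\text{ for some }k\le n\big)\le2\tail(z).
\]
\end{theorem}

\begin{proof}
By scaling we may take $c=1$. For $a\ge0$, let
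\[
\varsigma(a)=\sqrt{1+a+\tfrac12\log(1+a)}\ \ge1 ,
\]
so that $t(z)=Q_{\varsigma(v)}(z)$. If $0\le\sigma^2\le1$, then $q=\sigma^2/(1+a)$ lies in $[0,1]$, and
\[
\varsigma(a+\sigma^2)^2-\varsigma(a)^2=\sigma^2+\frac12\log(1+q)\ge\sigma^2+\frac q4\ge\sigma^2+\frac{\sigma^4}{4\varsigma(a)^2}.
\]
Equivalently,
\begin{equation}\label{eq:scale}
\varsigma(a+\sigma^2)\ge\varsigma(a)+\frac{\sigma^2}{2\varsigma(a)} .
\end{equation}
Define $U_k=h_{\varsigma(v-V_k)}(t(z)-M_k)$ if $V_k\le v$, and $U_k=0$ otherwise. The variable $V_k$ is $\F_{k-1}$-measurable, and $0\le V_k-V_{k-1}\le1$. On $\{V_k\le v\}$, apply Lemma~\ref{lem:step} to the conditional law of $X_k$ given $\F_{k-1}$, with
\[
s=\varsigma(v-V_k),\qquad \tilde s=\varsigma(v-V_{k-1}),\qquad d=t(z)-M_{k-1}.
\]
Its hypothesis holds by~\eqref{eq:scale}, and it gives $\E[U_k\mid\F_{k-1}]\le U_{k-1}$. On $\{V_k>v\}$ this inequality is trivial. Thus $(U_k)$ is a nonnegative supermartingale with $U_0=2\tail(z)$. Since $U_k=1$ whenever $M_k\ge t(z)$ and $V_k\le v$, the event in the theorem has probability at most $\Prob(\max_kU_k\ge1)\le U_0$.
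\end{proof}

\subsection{Quantile-informed Probabilistic Rounding Error Analysis}
Number the rounding errors in the order in which they occur, and let $(\F_i)$ be a filtration to which they are adapted. We write
\[
\mu_i=\E[Y_i\mid\F_{i-1}],\qquad \sigma_i^2=\Var[Y_i\mid\F_{i-1}].
\]
Both may be random and may depend on all earlier errors. Define the continuous, nonincreasing function $\Psi$ by $\Psi(t(z))=2\tail(z)$ for $z\ge0$, and $\Psi(x)=1$ for $x\le0$.

\begin{theorem}[Quantile-informed probabilistic rounding error analysis]\label{thm:main}
Let $|\delta_i|\le\urd<1$ and $\rho_i=\pm1$. Suppose that there are constants $c>0$, $v\ge0$, and $b_-\le b_+$ such that, almost surely,
\begin{equation}\label{eq:hyp}
|Y_i-\mu_i|\le c\ \text{ for all } i,\qquad \sum_{i=1}^n\sigma_i^2\le v,\qquad b_-\le\sum_{i=1}^n\rho_i\mu_i\le b_+ .
\end{equation}
Then $\theta_n$ in~\eqref{eq:theta} has the following properties.
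\begin{enumerate}
\item[(a)] For every $z\ge0$, each of the events
\[
\log(1+\theta_n)\ge b_++t(z)\qquad\text{and}\qquad\log(1+\theta_n)\le b_--t(z)
\]
has probability at most $2\tail(z)$.
\item[(b)] For $\zeta\in(0,1)$, let $\bar\gamma_n=\bar\gamma_n(\zeta)$ be the smallest positive solution $\gamma$ of
\begin{equation}\label{eq:gamma}
\Psi\big(\log(1+\gamma)-b_+\big)+\Psi\big(b_--\log(1-\gamma)\big)=1-\zeta ,
\end{equation}
where the second term is taken to be $0$ for $\gamma\ge1$. Then $|\theta_n|\le\bar\gamma_n$ with probability at least $\zeta$.
\item[(c)] With $b=\max\{|b_-|,|b_+|\}$, we have $\bar\gamma_n\le e^{t(z_\zeta)+b}-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The variables $X_i=\rho_i(Y_i-\mu_i)$ are martingale differences with $|X_i|\le c$ and $V_n\le v$, and $\log(1+\theta_n)=M_n+\sum_i\rho_i\mu_i$. Part (a) follows from Theorem~\ref{thm:max} applied to $M$ and to $-M$.

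The left side of~\eqref{eq:gamma} is continuous and nonincreasing in $\gamma$, and it tends to $0$ as $\gamma\to\infty$. At $\gamma=0$ it is at least $1$, because $-b_+\le0$ or $b_-\le0$. Hence $\bar\gamma_n$ exists. By (a), the two terms in~\eqref{eq:gamma} bound $\Prob(\theta_n>\gamma)$ and $\Prob(\theta_n<-\gamma)$, respectively. This proves (b).

For (c), take $\gamma=e^{t(z_\zeta)+b}-1$. Since $-\log(1-\gamma)\ge\log(1+\gamma)$ for $0\le\gamma<1$, each term in~\eqref{eq:gamma} is at most $\Psi(t(z_\zeta))=(1-\zeta)/2$.
\end{proof}

For i.i.d.\ errors, \eqref{eq:hyp} holds with $v=n\hat\sigma^2$ and $b_\pm=\hat\mu\sum_i\rho_i$, so $b\le n|\hat\mu|$. Our $c$ bounds the centered variables, and it can be taken to be the $c$ of~\eqref{eq:vprea} plus $|\hat\mu|$. Part (c) thus has the form of~\eqref{eq:vprea}, with the leading term $\sqrt{2Lv}$ replaced by $z_\zeta\sqrt v$. This is a strict reduction at every confidence level, since $e^{-L}=2\tail(z_\zeta)<e^{-z_\zeta^2/2}$. Part (b) gains more when the errors are biased, because it assigns the failure probability to the tail that needs it.

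Under independence, the factor $2$ can be removed as well. Bounds with this leading term are already known for independent summands~\cite{austern}; the following one has a closed form and follows quickly from Theorem~\ref{thm:max}.

\begin{corollary}[Independent errors]\label{cor:indep}
In Theorem~\ref{thm:main}, suppose that the $\delta_i$ are independent and generate the filtration. Then, for $z\ge0$, each of the events
\[
\log(1+\theta_n)\ge b_++t(z)+\tfrac83c\qquad\text{and}\qquad\log(1+\theta_n)\le b_--t(z)-\tfrac83c
\]
has probability at most $\tail(z)$.
\end{corollary}

\begin{proof}
We first show that $\Prob(S>5c/3)\le\frac12$ for any sum $S$ of independent, zero-mean variables bounded in absolute value by $c$. Let $s^2=\Var S$. If $s\le5c/3$, this follows from Cantelli's inequality. Otherwise $a=5c/(3s)<1$, and concavity of $\Phi$ on $[0,1]$ gives
\[
\Phi(a)-\tfrac12\ge a\big(\Phi(1)-\tfrac12\big)\ge0.34\,a>0.56\,c/s .
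\]
The claim then follows from Lemma~\ref{lem:be}.

Let $\tau$ be the first $k$ with $M_k\ge t(z)$. On $\{\tau\le n\}$ we have $M_\tau<t(z)+c$. Hence $M_n\ge t(z)+8c/3$ implies that $\tau\le n$ and $M_n-M_\tau>5c/3$. By independence and the first step, this has probability at most $\frac12\Prob(\tau\le n)\le\tail(z)$. The lower tail follows by replacing $M$ with $-M$.
\end{proof}

\subsubsection{Sharpness of the bounds}
Fix $n$, $\hat\mu$, and $0<\hat\sigma\le c$, and assume that
\begin{equation}\label{eq:range}
\log(1-\urd)\le\hat\mu-\hat\sigma,\qquad \hat\mu+\hat\sigma\le\log(1+\urd).
\end{equation}
This holds for the uniform model of~\cite{bhola} when $\urd$ is small, and for their Beta model when both shape parameters are at least $1$. Call an error sequence \emph{admissible} if
\[
|\delta_i|\le\urd,\qquad \mu_i=\hat\mu,\qquad \sigma_i\le\hat\sigma,\qquad |Y_i-\mu_i|\le c\qquad\text{for all } i .
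\]
With $\rho_i=1$, Theorem~\ref{thm:main} applies to all admissible sequences with $v=n\hat\sigma^2$ and $b_\pm=n\hat\mu$. One may always take $c\le\log\frac{1+\urd}{1-\urd}$, so $c=\mathcal O(\urd)$.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Assume~\eqref{eq:range}, and let $\rho_i=1$ for all $i$.
\begin{enumerate}
\item[(a)] For $z\ge0$, let $\underline t(z)=z\sqrt v-\hat\sigma(z^2/4+3)$. There is an admissible sequence with
\[
\Prob\big(\log(1+\theta_n)\ge n\hat\mu+\underline t(z)\big)\ge2\tail(z),
\]
and likewise for the lower tail. Moreover, $t(z)-\underline t(z)\le c\,(z^2/2+2z+3)$.
\item[(b)] Let $\frac12\le\zeta<1$ and suppose that $\bar\gamma_n<1$. Put $K=2/\varphi(z_\zeta)+z_\zeta^2/2+2z_\zeta+3$. There is an admissible sequence with
\[
\Prob\big(|\theta_n|\ge\bar\gamma_n-2(e^{Kc}-1)\big)\ge(1-\zeta)-\tfrac14(1-\zeta)^3 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
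For a stopping time $\tau$ of the walk $W$, put
\[
Y_i=\hat\mu+\hat\sigma(W_i-W_{i-1})\mathbf 1\{i\le\tau\},\qquad \delta_i=e^{Y_i}-1 .
\]
This sequence is admissible by~\eqref{eq:range}, and $\log(1+\theta_n)=n\hat\mu+\hat\sigma W_{\min(n,\tau)}$. Let $G(x)=\Prob(\max_{0\le k\le n}\hat\sigma W_k\ge x)$. Then $G(x)=1$ for $x\le0$, and the reflection principle gives
\begin{equation}\label{eq:reflect}
G(x)\ge2\,\Prob\big(W_n\ge\lceil x/\hat\sigma\rceil+1\big),\qquad x>0 .
\end{equation}

(a) We have $\underline t(z)/\hat\sigma+1=z\sqrt n-z^2/4-2$, and $W_n$ is an integer. Hence~\eqref{eq:reflect} and Lemma~\ref{lem:tusnady} give
\begin{equation}\label{eq:G}
G(\underline t(z))\ge2\tail(z),\qquad z\ge0 .
\end{equation}
Take $\tau$ to be the first $k$ with $\hat\sigma W_k\ge\underline t(z)$. The lower tail is symmetric, and the bound on $t-\underline t$ follows from~\eqref{eq:tsimple}.

(b) Let $\alpha=1-\zeta$, and put
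\[
x_+=\log(1+\bar\gamma_n)-n\hat\mu,\qquad x_-=n\hat\mu-\log(1-\bar\gamma_n).
\]
By~\eqref{eq:gamma}, these two numbers are $t(z_1)$ and $t(z_2)$ in some order, where $0<z_1\le z_2$ and $2\tail(z_1)+2\tail(z_2)=\alpha$. In particular, $z_1\le z_\zeta$. Let $\tau$ be the first $k\geq0$ with $\hat\sigma W_k\ge x_+-Kc$ or $\hat\sigma W_k\le-(x_--Kc)$. On $\{\tau\le n\}$, we have either $1+\theta_n\ge(1+\bar\gamma_n)e^{-Kc}$ or $1+\theta_n\le(1-\bar\gamma_n)e^{Kc}$. In both cases $|\theta_n|\ge\bar\gamma_n-2(e^{Kc}-1)$. It remains to show that $\Prob(\tau\le n)\ge\alpha-\alpha^3/4$.

Put $y_l=t(z_l)-Kc$ and $g_l=G(y_l)$ for $l=1,2$. If $y_1\le0$, then $\tau=0$ and there is nothing to prove. Assume therefore that $y_1>0$.

For the farther barrier, \eqref{eq:reflect}, Lemma~\ref{lem:be}, and~\eqref{eq:tsimple} give
\begin{align*}
g_2\ge G(t(z_2))&\ge2\tail\Big(\frac{t(z_2)+2\hat\sigma}{\sqrt v}\Big)-\frac{1.12\,\hat\sigma}{\sqrt v}\\
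&\ge2\tail(z_2)-\frac{c}{\sqrt v}\Big[2\varphi(z_2)\Big(\frac{z_2^2}{6}+2z_2+2\Big)+1.12\Big]
\ge2\tail(z_2)-\frac{4c}{\sqrt v}.
\end{align*}
The last step uses $\varphi(z)\le0.4$, $z\varphi(z)\le0.25$, and $z^2\varphi(z)\le0.3$.

For the nearer barrier, let $z'=z_1-2c/(\varphi(z_\zeta)\sqrt v)$. By~\eqref{eq:tsimple} and the definition of $K$,
\[
y_1\le z'\sqrt v-c\,(z_\zeta^2/4+3).
\]
Since $y_1>0$, it follows that $z'>0$ and $y_1\le\underline t(z')$. By~\eqref{eq:G},
\[
g_1\ge2\tail(z')\ge2\tail(z_1)+2(z_1-z')\varphi(z_\zeta)=2\tail(z_1)+\frac{4c}{\sqrt v}.
\]
Thus $g:=g_1+g_2\ge\alpha$.

To reach one barrier and then the other, the walk must cover the distance to the first barrier twice and the distance to the second once. By the strong Markov property and symmetry, the probability that it reaches both by time $n$ is at most $g_1^2g_2+g_1g_2^2\le g^3/4$. Hence $\Prob(\tau\le n)\ge g-g^3/4$. If $g\le1$, this is at least $\alpha-\alpha^3/4$. If $g>1$, then $\Prob(\tau\le n)\ge\max\{g_1,g_2\}>\frac12\ge\alpha$.
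\end{proof}

The constant $K$ depends only on $\zeta$, and we have not tried to optimize it. Taking $\tau=n$ in the construction above and using Lemma~\ref{lem:tusnady} shows that Corollary~\ref{cor:indep} is also optimal up to $\mathcal O(c(1+z^2))$, already for i.i.d.\ errors. To leading order, then, allowing dependence doubles the worst-case probability of each tail.

\begin{remark}[The coefficient $1/6$ is optimal]
Fix $z>0$, and suppose that Theorem~\ref{thm:max} remains true when $z^2/6+\log(1+z)$ in~\eqref{eq:t} is replaced by a number $R$. We show that $R\ge z^2/6-10/3$. Let $B$ be binomial with parameters $n$ and $q$, and take $c=1$ and $v=nq(1-q)$. The proof of Corollary~\ref{cor:indep} gives
\[
\Prob\big(B-nq>z\sqrt v+R+\tfrac83+o(1)\big)\le\tail(z)\qquad(n\to\infty).
\]
Esseen's expansion for lattice distributions~\cite{esseen1945} shows that, uniformly in $x$,
\[
\Big|\Prob(B-nq>x\sqrt v)-\tail(x)-\frac{(1-2q)(x^2-1)\varphi(x)}{6\sqrt v}\Big|\le\frac{\varphi(x)}{2\sqrt v}+o(n^{-1/2}).
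\]
Comparing the terms of order $v^{-1/2}$ gives $R+\frac83\ge(1-2q)(z^2-1)/6-\frac12$. Now let $q\to0$.
\end{remark}

\subsubsection{Modeling the rounding errors}
A convenient sufficient condition for~\eqref{eq:hyp} is the following.

\begin{definition}[$\mathcal C$-model]\label{def:model}
The rounding errors follow the conditional-moment model with parameters $(\bar\mu,\hat\sigma,c)$ if, almost surely and for all $i$, $|\delta_i|\le\urd<1$, $|\mu_i|\le\bar\mu$, $\sigma_i\le\hat\sigma$, and $|Y_i-\mu_i|\le c$.
\end{definition}

Under this model, \eqref{eq:hyp} holds with $v=n\hat\sigma^2$ and $b_\pm=\pm n\bar\mu$. Every i.i.d.\ model is a special case. For rounding to nearest, the $\mathcal C$-model is an assumption. For stochastic rounding it can be proved, including for the biased, limited-precision variant of~\cite{elarar2025}.

\begin{proposition}[Stochastic rounding]\label{prop:sr}
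Consider binary arithmetic with $p\ge2$ significant bits, and let $\epsilon=2^{1-p}$. Suppose that the exact result of operation $i$ is $\F_{i-1}$-measurable, that it is rounded to one of its two floating-point neighbors, and that $|\E[\delta_i\mid\F_{i-1}]|\le\beta<1$. Then the $\mathcal C$-model holds with
\[
\urd=c=\epsilon,\qquad \hat\sigma=\epsilon/2,\qquad \bar\mu=-\log(1-\beta)+\epsilon^2/8 .
\]
\end{proposition}

\begin{proof}
The ratio of the magnitudes of two adjacent normal floating-point numbers is at most $1+\epsilon$. Hence $|\delta_i|\le\epsilon$ and, given $\F_{i-1}$, the variable $Y_i$ lies in an interval of length $\log(1+\epsilon)\le\epsilon$. This gives $c$ and $\hat\sigma$. By Jensen's inequality and Lemma~\ref{lem:mgf},
\[
\mu_i\le\log\E[1+\delta_i\mid\F_{i-1}]\le\mu_i+\epsilon^2/8 .
\]
The middle term lies in $[\log(1-\beta),\log(1+\beta)]$, which gives $\bar\mu$.
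\end{proof}

\section{Probabilistic bounds for numerical linear algebra kernels}\label{sec:kernels}
Applying a bound for~\eqref{eq:theta} to each term of a dot product requires a union bound over $n$ events. For zero-mean errors, it is known that a martingale for the total error avoids this~\cite{ipsen2020,hallman2023}. We use that idea with a logarithmic change of variable, which preserves the threshold $t(z)$ and accommodates bias. Throughout this section the data are fixed, $t(z)$ is given by~\eqref{eq:t} with $v=n\hat\sigma^2$, and
\[
\Gamma_n(z)=\exp\Big(t(z)+n\bar\mu+\frac{n\urd^2}{(1-\urd)^2}\Big)-1 .
\]

\subsection{Dot product}
Recursive evaluation of $y=\va^T\vb$ computes $\hat s_1=\operatorname{fl}(a_1b_1)$ and $\hat s_k=\operatorname{fl}(\hat s_{k-1}+\operatorname{fl}(a_kb_k))$ for $k=2,\dots,n$, in this order. It returns $\hat y=\hat s_n$.

\begin{theorem}[Dot product]\label{thm:dot}
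Let $\va,\vb\in\mathbb R^n$, and suppose that the $2n-1$ rounding errors of the recursive evaluation follow the $\mathcal C$-model. For $z\ge0$ and each choice of sign,
\begin{equation}\label{eq:dot}
\Prob\Big(\pm(\hat y-y)>\Gamma_n(z)\,|\va|^T|\vb|\Big)\le2\tail(z).
\end{equation}
Consequently, with probability at least $\zeta$, we have $\hat y=(\va+\Delta\va)^T\vb$ with $|\Delta\va|\le\Gamma_n(z_\zeta)|\va|$.
\end{theorem}

\begin{proof}
The case $|\va|^T|\vb|=0$ is trivial, so by scaling we may take $|\va|^T|\vb|=1$. Let $q_j$ be the exact result of operation $j$ on its computed operands, and put $E_j=\sum_{i\le j}q_i\delta_i$. If operation $j$ is the $k$th multiplication, then $q_j=a_kb_k$. If it is the addition that forms $\hat s_k$, then by induction $q_j=\sum_{i\le k}a_ib_i+E_{j-1}$. In particular, $\hat y-y=E_{2n-1}$.

The weights $\omega_j=q_j/(1+|E_{j-1}|)$ are $\F_{j-1}$-measurable. They satisfy $|\omega_j|\le1$ for the $n-1$ additions and $|\omega_j|\le|a_kb_k|$ for the multiplications. Therefore
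\[
\sum_j\omega_j^2\le\sum_j|\omega_j|\le n .
\]
Let $f(x)=\sgn(x)\log(1+|x|)$, so that $f'(x)=1/(1+|x|)$. Write $1+|E_{j-1}+q_j\xi|=(1+|E_{j-1}|)(1+\chi(\xi))$, where $|\chi(\xi)|\le|\xi|$ by the triangle inequality. Then
\[
f(E_j)-f(E_{j-1})=\omega_j\int_0^{\delta_j}\frac{d\xi}{1+\chi(\xi)},\qquad Y_j=\int_0^{\delta_j}\frac{d\xi}{1+\xi}.
\]
The two integrands differ by at most $2|\xi|/(1-\urd)^2$, so
\[
|f(E_j)-f(E_{j-1})-\omega_jY_j|\le|\omega_j|\,\frac{\urd^2}{(1-\urd)^2}.
\]
Summing over $j$, and writing $M=\sum_j\omega_j(Y_j-\mu_j)$, we obtain
\[
|f(\hat y-y)-M|\le n\bar\mu+\frac{n\urd^2}{(1-\urd)^2}.
\]
The terms of $M$ are martingale differences bounded by $c$, and their conditional variances sum to at most $n\hat\sigma^2$. Since $f$ is odd and increasing, Theorem~\ref{thm:max} gives~\eqref{eq:dot}. For the last statement, take $\Delta a_k=(\hat y-y)|a_k|\sgn(b_k)$.
\end{proof}

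The sequences in Theorem~\ref{thm:lower} stop fluctuating once the accumulated error is large. The same behavior occurs in real arithmetic, even without branching.

\begin{proposition}[The bound is attained by stochastic rounding]\label{prop:attained}
Use unbiased stochastic rounding, with the parameters of Proposition~\ref{prop:sr} and $\beta=0$. Fix $z>0$, and let $n\to\infty$ through odd values with $n\epsilon\to0$. Then there are floating-point vectors $\va,\vb\in\mathbb R^n$ such that
\[
\Prob\Big(y-\hat y\ge(1-o(1))\,\Gamma_n(z)\,|\va|^T|\vb|\Big)\longrightarrow2\tail(z).
\]
\end{proposition}

\begin{proof}
Let $j=\lceil z\sqrt n/2\rceil$. Take $b_k=1$ for all $k$, $a_1=1+j\epsilon$, and $a_{k+1}=(-1)^k\epsilon/2$ for $1\le k<n$. All products are exact, and all computed sums are below $2$ once $(j+n)\epsilon<1$. The floating-point spacing is $\epsilon$ in $[1,2]$ and $\epsilon/2$ in $[\frac12,1]$.

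Until the computed sum equals $1$ after an even number of additions, the exact result of each addition is the midpoint of two neighbors in $[1,2]$. The absolute errors up to that time are therefore independent and equal to $\pm\epsilon/2$ with equal probability. From that time on, the sum alternates between $1-\epsilon/2$ and $1$, and every addition is exact. The exact partial sum after an even number of additions is $1+j\epsilon$, and $W$ can visit $-2j$ only at even times. Hence $\hat y-y$ is distributed as $\epsilon/2$ times the walk $W$ stopped at $-2j$ and observed at time $n-1$.

By the reflection principle and the central limit theorem, the probability that $y-\hat y\ge j\epsilon$ tends to $2\tail(z)$. Finally, $|\va|^T|\vb|\to1$ and $\Gamma_n(z)\sim z\sqrt n\,\epsilon/2\sim j\epsilon$.
\end{proof}

In particular, the factor $2$ in~\eqref{eq:dot} cannot be reduced for stochastic rounding. A normal approximation that treats its errors as independent can understate a tail probability by half.

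\subsection{Matrix-vector product}
\begin{theorem}[Matrix-vector product]
Let $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf x\in\mathbb R^n$. Suppose that each entry of $\mathbf y=\mathbf A\mathbf x$ is evaluated recursively, and that the full sequence of rounding errors follows the $\mathcal C$-model. For $z\ge0$, with probability at least $1-4m\tail(z)$,
\[
\hat{\mathbf y}=(\mathbf A+\Delta\mathbf A)\mathbf x,\qquad|\Delta\mathbf A|\le\Gamma_n(z)|\mathbf A| .
\]
\end{theorem}

\begin{proof}
For each row, repeat the proof of Theorem~\ref{thm:dot}, giving the weight $\omega_j=0$ to the operations of the other rows. Then take a union bound over the $m$ rows and the two signs.
\end{proof}

The union bound involves $m$ rows, compared with $mn$ terms in~\cite[Theorem 4.2]{bhola}.

\section{Numerical comparison}\label{sec:numerics}
Table~\ref{tab} evaluates the thresholds for the uniform model $\delta\sim\mathcal U(-\urd,\urd)$, for which $c=\urd$ and $\hat\sigma^2=\urd^2/3$ to leading order. The entries are values of the formulas above, not floating-point experiments.

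\begin{table}[ht]
\centering
\caption{Thresholds in units of $\urd$ at $\zeta=0.99$, with probability $0.005$ in each tail.}\label{tab}
\smallskip
\begin{tabular}{lrrrrr}
\hline
$n$ & $30$ & $300$ & $3000$ & $3\cdot10^4$ & $3\cdot10^5$\\
\hline
Bernstein threshold $t_B$ in~\eqref{eq:vprea} & 12.2 & 34.4 & 104.7 & 327.3 & 1031.2\\
Dependent errors, Theorem~\ref{thm:main} & 12.5 & 31.2 & 91.6 & 283.4 & 890.3\\
Dependent errors, lower bound $\underline t$ & 6.0 & 25.2 & 85.9 & 277.8 & 884.8\\
Independent errors, Corollary~\ref{cor:indep} & 14.0 & 31.2 & 86.7 & 262.7 & 819.6\\
\hline
\end{tabular}
\end{table}

In every column, the QPREA threshold is within $7\urd$ of the lower bound, while the excess of $t_B$ grows like $\sqrt n\,\urd$. In this example the new threshold is smaller than $t_B$ for $n\ge40$, and slightly larger for smaller $n$. Freedman's inequality~\cite{freedman1975} shows that $t_B$, with $v$ in place of $n\hat\sigma^2$ and with the $c$ of~\eqref{eq:hyp}, is also valid for dependent errors. One may therefore always use the smaller of the two thresholds. The gain is larger for dot products: at $n=10^6$ and overall confidence $0.99$, the coefficient of $\hat\sigma\sqrt n$ falls from $6.18$ in~\cite{bhola} to $2.81$.

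\section{Concluding remarks}\label{sec:conclusion}
Bias- and variance-aware rounding error analysis does not require independent or identically distributed errors, and it need not carry the loss inherent in Bernstein's inequality. Given bounds on the conditional means and variances of $\log(1+\delta_i)$, the accumulated error obeys the Brownian crossing probability $2\tail(z)$ after an explicit shift of order $\urd$ that is bounded in $n$. In the setting of Theorem~\ref{thm:lower}, any further improvement of the one-sided thresholds is limited to a number of unit roundoffs that depends only on the confidence. The two-sided statement has an additional slack of $(1-\zeta)^3/4$ in the confidence, which is $2.5\times10^{-7}$ at $\zeta=0.99$.

The bounds hold for stochastic rounding without any modeling assumption, apart from the absence of overflow and underflow. For rounding to nearest, the conditional moment bounds remain a hypothesis to be justified for the data at hand. We leave open whether the term $\log(1+z)$ in~\eqref{eq:t} can be replaced by a constant.

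\end{document}
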